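\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{proposition}[theorem]{\indent Proposition}

\newcommand{\code}{\mathcal{C}}
\newcommand{\cH}{\boldsymbol{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wmin}{\mathsf{w}^{\min}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\one}{\boldsymbol{1}}

\title{A Sharp Threshold for the AWGNC Pseudocodeword Redundancy of
Asymptotically Good Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

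\begin{document}
\maketitle

\begin{abstract}
We determine how many parity checks a binary linear code of fixed rate
$0<R<1$ needs for its minimum AWGNC pseudoweight to be linear in the
length $n$. With at most $\beta n$ checks, the best pseudoweight is
$\Theta(n/\log n)$ for fixed $0<\beta<1$, is $O(n\log\log n/\log n)$
for $\beta=1$, and is $\Theta(n)$ for fixed $\beta>1$. The upper bounds
hold for all parity-check matrices, whatever their density or degree
distribution; the constructions are probabilistic. Consequently, the
AWGNC pseudocodeword redundancy of every asymptotically good family is
eventually at least $(1+\eta)n$, with $\eta>0$ depending on the rate
and the relative distance. At every rate and for every $\epsilon>0$,
some good family has pseudocodeword redundancy at most $(1+\epsilon)n$.
\end{abstract}

\section{Introduction}

The linear-programming (LP) decoder of~\cite{FWK} errs when the
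received word favours a pseudocodeword over the transmitted codeword.
On the additive white Gaussian noise channel (AWGNC), the probability
that a given pseudocodeword is favoured is determined by its
\emph{pseudoweight}~\cite{FKKR,VK}. The block error probability can
therefore decay exponentially in the length $n$ only if the minimum
pseudoweight is linear in $n$.

The minimum pseudoweight depends on the parity-check matrix, and
redundant rows can raise it. Zumbr\"agel, Flanagan, and
Skachek~\cite{ZFS,ZSF} measured the price of doing so by the
\emph{pseudocodeword redundancy}, or pseudoredundancy: the least number
of rows with which the minimum pseudoweight reaches the minimum
distance. Its analogues for the erasure channel and the binary
symmetric channel (BSC) go back to~\cite{SV} and~\cite{KS}. For random
codes the AWGNC pseudoredundancy is infinite~\cite{ZFS}, while upper
bounds and exact values are known for several special
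families~\cite{ZFS,ZSF,LZGW}.

These results leave open how many rows are needed when the rate and the
relative distance are both bounded away from zero. On the BSC, expander
codes attain linear pseudoweight at every design rate below
one~\cite{FMSSW}. On the AWGNC two obstructions are known. Koetter and
Vontobel showed that regular matrices with fixed column and row weights
$3\le w_c<w_r$ have pseudoweight $O(n^{1-c})$, where $c>0$ depends on
the weights~\cite[Sec.~7]{VK}. The bound of~\cite{ZFS} is effective
when the dual distance is large. Neither applies to a general matrix,
in which rows of very different weights may occur together.

In this work we show that the threshold lies at $n$ rows, independently
of the rate. Every $m\times n$ matrix with $m\le n-2$ has minimum AWGNC
pseudoweight at most
\[
 4n\,\frac{\ln\bigl(10n/(n-m)\bigr)}{\ln(n-m)}\;.
\]
At any fixed design rate between zero and one this is $O(n/\log n)$, and we show
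that this order is attained. In particular, at positive rate, no family
of full-rank matrices gives the LP decoder a positive error exponent.
We then prove that linear pseudoweight at positive rate requires
$n+\Omega(n)$ rows, and that $(1+\epsilon)n$ rows suffice for suitable
codes of any rate below one. Since $n-k$ rows define a code of
dimension $k$, the threshold amounts to \emph{one redundant check per
information bit}.

Our upper bounds concern the usual relaxation by single parity checks,
applied to unmodified log-likelihood ratios. Positive exponents are
known if the ratios are truncated~\cite{FKV} or if stronger local
constraints are used~\cite{FS}.

The main tool is a growth inequality for pseudocodewords
(Lemma~\ref{lem:growth}), in the spirit of Gehring's self-improvement
of reverse H\"older inequalities~\cite{Gehring}. Its test vectors
generalise the pseudocodeword of~\cite{ZFS}, which has one large entry
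above a constant background. We combine it with the link between real
null spaces and pseudocodewords from~\cite{DSV}, and with an $\ell_p$
variant of the monomer--dimer recursion~\cite{HL}. The constructions
use Tanner codes on expanders~\cite{Tanner,SS}. They also borrow two
ideas from work on subspaces of $\rr^n$: expansion controls $\ell_p$
norms for $p<2$~\cite{GMM}, and constraints acting at different scales
can be stacked~\cite{GLR}.

\section{General Settings}

Let $\cH$ be a binary $m\times n$ matrix with column set $\cI$ and row
set $\cJ$. Its kernel over $\ff_2$ is an $[n,k,D]$ code $\code$, and we
assume $k\ge1$. We write $\cI_j$ for the support of row $j$ and $\cJ_i$
for the support of column $i$. The \emph{fundamental cone} $\cK(\cH)$
consists of the nonnegative vectors $\bx\in\rr^n$ with
\begin{equation}\label{eq:cone}
 x_\ell\le\sum_{i\in\cI_j\setminus\{\ell\}}x_i
 \qquad(j\in\cJ,\ \ell\in\cI_j)\;.
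\end{equation}
Its elements are the \emph{pseudocodewords}. The minimum AWGNC
pseudoweight is
\[
 \wmin(\cH)=\min_{\bx\in\cK(\cH)\setminus\{\boldsymbol 0\}}
 \frac{\|\bx\|_1^2}{\|\bx\|_2^2}\;\le\;D\;.
\]
The AWGNC pseudoredundancy $\rho(\code)$ is the least number of rows in
a parity-check matrix of $\code$ with $\wmin(\cH)=D$, and is infinite
if there is none.

We write $a_+=\max\{a,0\}$, and $\one$ for the all-one vector. Maxima,
absolute values, and inequalities of vectors are taken coordinatewise.

Let $W(n,R,\beta)$ be the largest value of $\wmin(\cH)$ over all
matrices with $n$ columns and at most $\beta n$ rows whose code has
rate at least $R$. Our main results are the following.

\begin{theorem}\label{thm:main}
Fix $0<R<1$ and $\beta>0$, and let $n\to\infty$.
\begin{enumerate}
\item If $\beta<1$, then $W(n,R,\beta)=\Theta(n/\log n)$.
\item If $\beta=1$, then $W(n,R,\beta)$ is $\Omega(n/\log n)$ and
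$O(n\log\log n/\log n)$.
\item If $\beta>1$, then $W(n,R,\beta)=\Theta(n)$.
\end{enumerate}
The implied constants depend on $R$ and $\beta$.
\end{theorem}

\begin{theorem}\label{thm:rho}
Fix $0<R<1$.
\begin{enumerate}
\item For every $\delta>0$ there is $\eta>0$ such that all sufficiently
long codes of rate at least $R$ with $D\ge\delta n$ satisfy
$\rho(\code)\ge(1+\eta)n$.
\item For every $\epsilon>0$ there are $\delta>0$ and arbitrarily long
codes of rate at least $R$ with $D\ge\delta n$ and
$\rho(\code)\le(1+\epsilon)n$.
\end{enumerate}
\end{theorem}

The impossibility statements are proved in Sections~\ref{sec:few}
and~\ref{sec:good}, and the existence statements in
Sections~\ref{sec:planes} and~\ref{sec:tight}.

\section{Basic Properties}

The second part of the next lemma is the observation of~\cite{DSV}.

\begin{lemma}\label{lem:basic}
The cone $\cK(\cH)$ is closed under maxima. If $\bv\in\rr^n$ and for
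each row $j$ there are signs such that $\sum_{i\in\cI_j}\pm v_i=0$,
then $|\bv|\in\cK(\cH)$.
\end{lemma}

\begin{IEEEproof}
For the first claim, apply~\eqref{eq:cone} to the vector that attains
the maximum in coordinate $\ell$. The second is the triangle
inequality.
\end{IEEEproof}

Call $\cH$ \emph{reduced} if every row has weight at least two and the
rows of weight two, viewed as edges on $\cI$, form a forest without
parallel edges. In that case $\one\in\cK(\cH)$.

\begin{lemma}\label{lem:reduce}
Every $\cH$ can be replaced by a reduced matrix with the same $k$ and
the same $\wmin$, without increasing $n$ or $m-n$.
\end{lemma}

\begin{IEEEproof}
A row of weight one forces a coordinate to vanish in all codewords and
pseudocodewords. Delete this row and this column, and repeat as long as
possible. Then delete the zero rows. A row of weight two states that
two coordinates are equal, both in the code and in the cone. Hence we
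may delete such rows from cycles until no cycle remains.
\end{IEEEproof}

\section{Matrices with Fewer Rows than Columns}\label{sec:few}

In the next two statements, $0<\delta\le1$, and $\cK$ is any closed
cone of nonnegative vectors in $\rr^n$ that contains $\one$, is closed
under maxima, and satisfies
\begin{equation}\label{eq:spread}
 \delta n\,\|\bx\|_2^2\le\|\bx\|_1^2\qquad(\bx\in\cK)\;.
\end{equation}
We first show that the energy of a pseudocodeword above a suitable
background must grow polynomially as the background is lowered.

\begin{lemma}\label{lem:growth}
There is a vector $\bar\bx\ge\one$ with $\|\bar\bx\|_1\le2n$ and the
following property. For $\bz\in\cK$ and $t>0$ put
\[
 h(t)=\sum_i\Bigl(z_i-\frac{\bar x_i}{t}\Bigr)_+^2,\qquad
 F(t)=\sum_i(tz_i-\bar x_i)_+\;.
\]
If $0<t_0\le t_1$ and $F(t_1)\le n\sqrt\delta$, then
\[
 h(t_1)\ge(t_1/t_0)^{\delta/2}\,h(t_0)\;.
\]
\end{lemma}

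\begin{IEEEproof}
Let $\bar\bx$ minimise
$\Psi(\bx)=\|\bx\|_1-\frac\delta4\|\bx\|_2^2$ on the compact set
\[
 \Omega=\{\bx\in\cK:\ \bx\ge\one,\ \|\bx\|_1\le2n\}\;,
\]
and put $s=\|\bar\bx\|_1$. By~\eqref{eq:spread},
\[
 n-\frac{(2n-s)^2}{4n}=s-\frac{s^2}{4n}
 \le\Psi(\bar\bx)\le\Psi(\one)=n-\frac{\delta n}4\;.
\]
Hence $2n-s\ge n\sqrt\delta$.

For $t\le t_1$ the vector $\max(\bar\bx,t\bz)$ has $\ell_1$ norm
$s+F(t)\le2n$, so it lies in $\Omega$. Minimality gives
\[
 F(t)\ge\frac\delta4\sum_i(t^2z_i^2-\bar x_i^2)_+
 \ge\frac\delta4\,t^2h(t)\;.
\]
The function $h$ is continuously differentiable. Since $\bar x_i\ge1$,
\[
 t\,h'(t)=\frac2{t^2}\sum_i\bar x_i(tz_i-\bar x_i)_+
 \ge\frac{2F(t)}{t^2}\ge\frac\delta2\,h(t)\;.
\]
Thus $t^{-\delta/2}h(t)$ is nondecreasing on $(0,t_1]$.
\end{IEEEproof}

\begin{proposition}\label{prop:subspace}
Let $V\subseteq\rr^n$ be a subspace of dimension $d$ such that
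$|\bv|\in\cK$ for all $\bv\in V$. Then $d^{\,1+\delta/4}\le10n$.
\end{proposition}

\begin{IEEEproof}
Assume $d\ge1$, and let $P$ be the orthogonal projection onto $V$. Its
trace is $d$, so some index $\ell$ has
$P_{\ell\ell}\ge d\bar x_\ell/(2n)$. Put $a=\sqrt{P_{\ell\ell}}$.
Column $\ell$ of $P$, divided by $a$, is a unit vector $\bv\in V$ with
$v_\ell=a$. We apply Lemma~\ref{lem:growth} to $\bz=|\bv|$ with
\[
 t_0=\frac{2\bar x_\ell}a\le\frac{4na}d\;,\qquad
 t_1^2=4n\sqrt\delta\;.
\]
We have $h(t_0)\ge a^2/4$ and $h(t_1)\le1$. The inequality
$(y-1)_+\le y^2/4$ gives $F(t_1)\le n\sqrt\delta$. Therefore
\[
 4\ge a^2\Bigl(\frac{t_1}{t_0}\Bigr)^{\delta/2}
 \ge a^2\Bigl(\frac{\sqrt\delta\,d^2}{4na^2}\Bigr)^{\delta/4},
\]
where the first inequality is trivial if $t_0>t_1$. The right-hand side
increases with $a$, and $a^2\ge d/(2n)$. It follows that
$d^{\,1+\delta/4}\le8n(4/\delta)^{\delta/8}$. Finally,
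$(4/\delta)^{\delta/8}\le4^{1/8}<5/4$ for $0<\delta\le1$.
\end{IEEEproof}

\begin{theorem}\label{thm:few}
Every binary $m\times n$ matrix with $m\le n-2$ satisfies
\[
 \wmin(\cH)\le4n\,\frac{\ln\bigl(10n/(n-m)\bigr)}{\ln(n-m)}\;.
\]
\end{theorem}

\begin{IEEEproof}
Put $\delta=\wmin(\cH)/n$ and pass to a reduced matrix. Its cone
satisfies~\eqref{eq:spread}, and its real null space has dimension at
least $n-m$. Lemma~\ref{lem:basic} and Proposition~\ref{prop:subspace}
give $(n-m)^{1+\delta/4}\le10n$.
\end{IEEEproof}

This proves the upper bound in part~1 of Theorem~\ref{thm:main}.
Auxiliary variable nodes that are not transmitted do not circumvent it,
however many of them there are.

\begin{corollary}
Let $\cH=(\cH'\mid\cH'')$ have $m$ rows and rank $m-m_0$ over $\ff_2$,
where $\cH'$ has $n$ columns. Suppose that the projection of the code
onto the first $n$ coordinates has dimension $k>m_0$, and that the
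projection of $\cK(\cH)$ satisfies~\eqref{eq:spread}. Then
$(k-m_0)^{1+\delta/4}\le10n$.
\end{corollary}

\begin{IEEEproof}
The projected cone is polyhedral and closed under maxima. No row meets
the union of the supports of all pseudocodewords in exactly one
position, so the indicator of this union is a pseudocodeword. Hence the
projected cone contains $\one$ once we discard the coordinates on which
it vanishes identically. The projection of the real null space has
dimension
\[
 n-\operatorname{rk}_{\rr}\cH+\operatorname{rk}_{\rr}\cH''
 \ge n-m+\operatorname{rk}_{\ff_2}\cH''=k-m_0\;.
\]
Now apply Proposition~\ref{prop:subspace}.
\end{IEEEproof}

\section{Pseudoredundancy of Good Codes}\label{sec:good}

When $m\ge n$, the real null space may be trivial even though the code
has high rate. The following theorem covers this case.

\begin{theorem}\label{thm:strict}
There is an absolute constant $C$ with the following property. Let
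$0<\delta,R\le1$ and $n\ge(2/(\delta R))^{C/\delta}$. If an $m\times n$
matrix $\cH$ has $k\ge Rn$ and $\wmin(\cH)\ge\delta n$, then
\[
 m\ge n+\frac{\delta^2k}{C\ln\bigl(2/(\delta R)\bigr)}\;.
\]
\end{theorem}

In the proof, each row distributes at most one unit of weight among its
columns. Lemma~\ref{lem:growth} will show that almost every column
receives almost a full unit. We then show that a code of large
dimension forces the rows to leave much of their weight unused.

Let $K\ge5$ be an absolute constant, to be fixed at the end. In this
section the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute
and independent of $K$, until the theorem is proved. Put
\begin{gather*}
 r=1+\delta/4,\qquad p=r+1,\\
 \epsilon=(\delta R/K)^4,\qquad T=\epsilon^{-8/\delta},\qquad
 \Lambda=T^4.
\end{gather*}
For large $C$ the hypothesis gives $n\ge T^5$, and so $k\ge T^4$. By
Lemma~\ref{lem:reduce} we may thus assume that $\cH$ is reduced and
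$n\ge T^4$. The conditions $k\ge Rn$ and $\wmin(\cH)\ge\delta n$ are
preserved.

\subsection{A Recursion on the Tanner Graph}

Let $\lambda_j=0$ if row $j$ has weight two, and
$\lambda_j=\Lambda^{-1/r}$ otherwise. For $i\in\cI_j$ consider the
equations
\begin{align}
 A_{ij}&=1+\sum_{j'\in\cJ_i\setminus\{j\}}B_{ij'}\;,\label{eq:A}\\
 B_{ij}^{-1/r}&=\lambda_j+\sum_{i'\in\cI_j\setminus\{i\}}A_{i'j}^{-1/r}\;.
 \label{eq:B}
\end{align}
They have a positive solution. Indeed, the iteration started from
$B_{ij}=0$ is nondecreasing. It satisfies $B_{ij}\le\Lambda$ on rows of
weight at least three. On a row with support $\{i,i'\}$ it sets
$B_{ij}=A_{i'j}$, and these values are bounded by induction from the
leaves of the forest. So the iteration converges.

Fix this solution and define
\[
 \kappa_i=1+\sum_{j\in\cJ_i}B_{ij},\quad
 \pi_{ij}=\frac{B_{ij}}{\kappa_i},\quad
 \zeta_j=1-\sum_{i\in\cI_j}\pi_{ij}.
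\]
Here $\pi_{ij}$ is the weight that row $j$ gives to column $i$, and
$\zeta_j$ is the unused weight. We have
\begin{equation}\label{eq:column}
 \sum_{j\in\cJ_i}\pi_{ij}=1-\frac1{\kappa_i}\;.
\end{equation}
Hence the total unused weight $Z=\sum_j\zeta_j$ satisfies
\begin{equation}\label{eq:Z}
 Z=m-n+\sum_i\frac1{\kappa_i}\;.
\end{equation}

\begin{lemma}\label{lem:kappa}
We have $\sum_i1/\kappa_i\le3\epsilon n$.
\end{lemma}

\begin{IEEEproof}
Take $\bar\bx$ from Lemma~\ref{lem:growth}. At most
$2nT^{-1/8}\le2\epsilon n$ of its entries exceed $T^{1/8}$, and all
$\kappa_i\ge1$. It therefore suffices to rule out a column $\ell$ with
$\bar x_\ell\le T^{1/8}$ and $\kappa_\ell\le1/\epsilon=T^{\delta/8}$.

Consider the computation tree rooted at such a column, that is, the
tree of non-backtracking walks from $\ell$ in the Tanner graph. Give
the root the label $1$. Suppose that a copy of column $i$ has label $y$
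and that a copy of row $j$ is one of its children. Give this row node
and its children $i'$ the labels
\[
 y_j=y\,\lambda_jB_{ij}^{1/r},\qquad
 y_{i'}=y\,(B_{ij}/A_{i'j})^{1/r}.
\]
Equation~\eqref{eq:B} and $p=r+1$ yield
\begin{equation}\label{eq:split}
 y=y_j+\sum_{i'}y_{i'},\qquad
 B_{ij}y^p=\Lambda y_j^p+\sum_{i'}A_{i'j}y_{i'}^p.
\end{equation}
Expanding $\kappa_\ell$ to any finite depth by~\eqref{eq:A}
and~\eqref{eq:split}, and dropping the nonnegative remainder, we obtain
\[
 \sum_{\text{column nodes}}y^p+\Lambda\sum_{\text{row nodes}}y^p
 \le\kappa_\ell\;.
\]
In particular, as $p\le9/4$, each row label is at most
$T^{-3/p}\le1/(2T)$. Rows of weight two have label zero.

Let $z_i$ be the supremum of the labels of the copies of $i$, or zero
if there are none. Then $z_\ell=1$ and $\sum_iz_i^p\le\kappa_\ell$. At
a row node, the first identity in~\eqref{eq:split} bounds the parent's
label by the children's labels plus $y_j$. It also bounds each child's
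label by the parent's. Taking suprema, we see that $\bz$
satisfies~\eqref{eq:cone} exactly on rows of weight two, and up to an
additive $1/(2T)$ on all other rows. Therefore
$\bz+\one/(2T)\in\cK(\cH)$.

Apply Lemma~\ref{lem:growth} to this vector. Only coordinates with
$z_i>1/(2T)$ contribute to $h(T)$ and $F(T)$, and so
\begin{align*}
 h(T)&\le(2T)^{p-2}\kappa_\ell\le2T^{3\delta/8},\\
 F(T)&\le T(2T)^{p-1}\kappa_\ell\le T^3\le n\sqrt\delta\;.
\end{align*}
Coordinate $\ell$ gives $h(2T^{1/8})\ge1/4$, whence
\[
 h(T)\ge\tfrac14\bigl(T^{7/8}/2\bigr)^{\delta/2}
 \ge\tfrac18T^{7\delta/16}.
\]
Thus $\epsilon^{-1/2}=T^{\delta/16}\le16$, contradicting $K\ge5$.
\end{IEEEproof}

\subsection{The Unused Weight of a Row}

\begin{lemma}\label{lem:row}
Let row $j$ have weight $d$. Number its columns so that
$\kappa_1\le\dots\le\kappa_d$, and omit the index $j$. If $d=2$, then
$\kappa_1=\kappa_2$ and $\zeta=0$. If $d\ge3$, then $\zeta\ge0$ and
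\begin{enumerate}
\item[(a)] $\sum_i\pi_i\min\{1,\ln(\kappa_i/\kappa_1)\}=O(\zeta/\delta)$;
\item[(b)] $\zeta=\Omega(\delta)$ whenever $\kappa_3\le\frac32\kappa_1$;
\item[(c)] $\sum_{i:\,\kappa_i>2\Lambda}\pi_i=O(\zeta/\delta)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $G=\lambda+\sum_iA_i^{-1/r}$, $a_0=\lambda/G$, and
$a_i=A_i^{-1/r}/G$, so that $a_0+\dots+a_d=1$. Then
$A_i=(Ga_i)^{-r}$ and $B_i=(G(1-a_i))^{-r}$. Since $\kappa_i=A_i+B_i$,
we get $\kappa_i=G^{-r}\phi(a_i)$ and $\pi_i=f(a_i)$, where
\[
 \phi(a)=a^{-r}+(1-a)^{-r},\qquad f(a)=\frac{a^r}{a^r+(1-a)^r}.
\]
Note that $\phi(a)=\phi(1-a)$ and $f(a)+f(1-a)=1$. This settles the
case $d=2$.

Let $d\ge3$. The function $\phi$ decreases on $(0,1/2]$, and any two of
the $a_i$ have sum less than one. Hence $a_1\ge\dots\ge a_d$. Put
\[
 s=1-a_1,\qquad u=s-a_2=a_0+\sum_{i\ge3}a_i\;.
\]
We claim that
\begin{equation}\label{eq:key}
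 \zeta\ge c\,us^{r-1},\quad\text{where }
 c=1-(2/3)^{r-1}=\Omega(\delta).
\end{equation}
Let $g(a)=f(a)/a$. The denominator of $f$ is at most one and decreases
on $(0,1/2]$. For $0<a\le b\le1/2$ we thus have
\[
 g(a)\le(a/b)^{r-1}g(b),\qquad g(b)\ge b^{r-1},
\]
and also $g(1/2)=1$. If $a_1\ge1/2$, we use $a_2\le s\le1/2$ and
$a_i\le s/2$ for $i\ge3$ to obtain
\[
 \zeta=sg(s)-\sum_{i\ge2}a_ig(a_i)\ge(1-2^{1-r})\,u\,g(s)\;.
\]
If $a_1<1/2$, then $g(a_1),g(a_2)\le1$, while $a_i\le1/3$ and
$g(a_i)\le(2/3)^{r-1}$ for $i\ge3$. This gives $\zeta\ge cu$. In both
cases~\eqref{eq:key} follows.

Since $f(a)\le2a^r$, the columns $i\ge3$ contribute at most
$2us^{r-1}$ to the sums in (a) and (c).

For (a), note that $a^r\phi(a)=1+(a/(1-a))^r$ is increasing. Hence
$\kappa_2/\kappa_1=\phi(a_2)/\phi(s)\le(s/a_2)^r$, and
\[
 \pi_2\ln(\kappa_2/\kappa_1)\le2a_2^r\cdot ru/a_2\le2rus^{r-1}.
\]

For (c), recall that $B_i\le\Lambda$. If $\kappa_i>2\Lambda$, then
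$A_i>\Lambda$, so $a_i<a_0\le u$ and $\pi_i\le2us^{r-1}$. We apply this
to $i=1,2$.

For (b), it suffices by~\eqref{eq:key} and $s\ge u$ to show that
$u\ge1/11$. This is clear if $a_1\le1/3$, so assume $s<2/3$. For
$a\le1/6$ we have $\phi(a)\le\frac65a^{-r}$. If $s\le1/6$, then
$\phi(a_3)\ge(s/2)^{-r}\ge\frac53\phi(s)$, contrary to the hypothesis.
Thus $1/6<s<2/3$, and
\[
 a_3^{-r}\le\phi(a_3)\le\tfrac32\phi(1/6)\le\tfrac95\,6^r\le11^r.
\]
Therefore $u\ge a_3\ge1/11$.
\end{IEEEproof}

\subsection{Bounding the Dimension}

\begin{lemma}\label{lem:layers}
With $L=\lceil\log_{3/2}(2\Lambda)\rceil$, we have
$k=O\bigl(L(Z/\delta+\epsilon n)\bigr)$.
\end{lemma}

\begin{IEEEproof}
Choose $\omega$ uniformly in $[0,1)$. For $-1\le\nu\le L$ let
\[
 S_\nu=\{i:\ \kappa_i\le(3/2)^{\nu+\omega}\}\;,
\]
so that $S_{-1}$ is empty. Let $N_\nu$ be the set of rows meeting
$S_\nu$, let $\Delta_\nu=|N_\nu|-|S_\nu|$, and let $\code_\nu$ be the
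subcode supported on $S_\nu$.

Fix $\nu\ge0$. Call a row of $N_\nu\setminus N_{\nu-1}$ \emph{simple}
if it meets $S_\nu$ in at most two columns, and let $b_\nu$ be the
number of other rows in this set. On vectors supported on $S_\nu$, a
simple row imposes an equation $v_i=0$ or $v_i=v_{i'}$ within the layer
$S_\nu\setminus S_{\nu-1}$. The solution space of these equations on
the layer has the same dimension $g_\nu$ over $\ff_2$ and over $\rr$.
Projecting $\code_\nu$ onto the layer gives
$\dim\code_\nu-\dim\code_{\nu-1}\le g_\nu$.

Now consider the real vectors supported on $S_\nu$ that satisfy these
equations, and also $\sum_{i\in\cI_j}v_i=0$ for each of the remaining
$|N_{\nu-1}|+b_\nu$ rows of $N_\nu$. They form a space of dimension at
least $g_\nu-\Delta_{\nu-1}-b_\nu$. By Lemma~\ref{lem:basic} and
Proposition~\ref{prop:subspace}, its dimension is at most
\[
 (10n)^{4/(4+\delta)}\le10n^{1-\delta/5}\le10\epsilon n\;.
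\]
Consequently,
\begin{equation}\label{eq:layers}
 \dim\code_L\le\sum_{\nu=0}^L(10\epsilon n+b_\nu+\Delta_{\nu-1})\;.
\end{equation}

Each row is counted by at most one $b_\nu$, and it then satisfies the
hypothesis of Lemma~\ref{lem:row}(b). So $\sum_\nu b_\nu=O(Z/\delta)$.
Next, \eqref{eq:column} gives
$|S_\nu|\ge\sum_{i\in S_\nu}\sum_{j\in\cJ_i}\pi_{ij}$, whence
\[
 \Delta_\nu\le\sum_{j\in N_\nu}
 \Bigl(\zeta_j+\sum_{i\in\cI_j\setminus S_\nu}\pi_{ij}\Bigr)\;.
\]
Let $\kappa_{(j)}=\min_{i\in\cI_j}\kappa_i$. The term $\pi_{ij}$ occurs
here exactly when $\kappa_{(j)}\le(3/2)^{\nu+\omega}<\kappa_i$. The
expected number of such $\nu$ is at most
$\min\{L+1,\log_{3/2}(\kappa_i/\kappa_{(j)})\}$. By
Lemma~\ref{lem:row}(a), some $\omega$ therefore has
$\sum_\nu\Delta_{\nu-1}=O(LZ/\delta)$. For this $\omega$, the
right-hand side of~\eqref{eq:layers} is $O(L(Z/\delta+\epsilon n))$.

It remains to treat $Y=\{i:\kappa_i>2\Lambda\}$, which contains the
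complement of $S_L$. A row of weight two lies entirely inside or
entirely outside $Y$. Let $t$ of them lie inside. They form a forest,
so the projection of $\code$ onto $Y$ has dimension at most $|Y|-t$.
Its kernel is contained in $\code_L$. Finally, by~\eqref{eq:column} and
Lemmas~\ref{lem:kappa} and~\ref{lem:row}(c),
\[
 |Y|=\sum_{i\in Y}\frac1{\kappa_i}+\sum_j\sum_{i\in Y\cap\cI_j}\pi_{ij}
 \le3\epsilon n+t+O(Z/\delta).
\]
Thus $k-\dim\code_L\le3\epsilon n+O(Z/\delta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:strict}]
By~\eqref{eq:Z} and Lemma~\ref{lem:kappa}, $Z\le m-n+3\epsilon n$.
Moreover, $L=O(\delta^{-1}\ln(K/(\delta R)))$. Lemma~\ref{lem:layers}
now gives
\[
 k\le C_1\delta^{-2}\ln\bigl(K/(\delta R)\bigr)\,(m-n+4\epsilon n)\;,
\]
with $C_1$ independent of $K$. The term $4\epsilon n$ contributes at
most $4C_1K^{-3}Rn$, which is at most $k/2$ once $K^3\ge8C_1$. The
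theorem follows.
\end{IEEEproof}

Part~1 of Theorem~\ref{thm:rho} is immediate. If $m\le n$ and
$k\ge Rn$, then $\delta=\wmin(\cH)/n$ must violate the length condition
of Theorem~\ref{thm:strict}, so $\delta\ln n<C\ln(2/(\delta R))$. This
gives the upper bound in part~2 of Theorem~\ref{thm:main}. It applies,
for instance, to the full circulant parity-check matrices examined
in~\cite{ZFS}, for all cyclic codes of rate at least $R$.

\section{Codes Based on Affine Planes}\label{sec:planes}

Both of our constructions use the following lemma.

\begin{lemma}\label{lem:expander}
Let $b,N\ge2$ be integers, $p\ge1$, and $\theta>1/(b-1)$. There is a
constant $C$ such that, for every multiple $n$ of $N$, the set $\cI$
has $b$ partitions into blocks of size $N$ with the following property.
If a nonnegative vector $\bx$ satisfies
\begin{equation}\label{eq:local}
 \theta x_\ell^p\le\sum_{i\in U\setminus\{\ell\}}x_i^p
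\end{equation}
for every block $U$ and every $\ell\in U$, then
\begin{equation}\label{eq:lp}
 \|\bx\|_p\le Cn^{1/p-1}\|\bx\|_1\;.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose $\xi>0$ with $(\theta+1)(b-1-\xi)>b$. Put
$C_0=e\,2^b(2N)^{1+\xi}$ and $\gamma=(3C_0)^{-1/\xi}<1/(2N)$.

Take the partitions independently and uniformly at random. For a set
$S$ of size $s\le\gamma n$, reveal the positions of its elements one at
a time in each partition. Each of these $bs$ steps lands in a block
already met with conditional probability at most $2sN/n$. Hence $S$
meets fewer than $(b-1-\xi)s$ blocks with probability at most
$2^{bs}(2sN/n)^{(1+\xi)s}$. The sum over all such $S$ is at most
\[
 \sum_{1\le s\le\gamma n}\bigl(C_0(s/n)^\xi\bigr)^s\le\tfrac12\;.
\]
We may therefore fix partitions for which every $S$ with
$|S|\le\gamma n$ meets at least $(b-1-\xi)|S|$ blocks.

Let $S$ index the $\lfloor\gamma n\rfloor$ largest entries of $\bx$.
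Applying the expansion property to $\{i\in S:x_i^p>t\}$ and integrating
over $t>0$, we get
\[
 (b-1-\xi)\sum_{i\in S}x_i^p\le\sum_U\max_{i\in U}x_i^p
 \le\frac b{\theta+1}\|\bx\|_p^p\;,
\]
where the last step uses~\eqref{eq:local}. By the choice of $\xi$, the
entries outside $S$ carry a fixed positive fraction of $\|\bx\|_p^p$.
Each of them is at most $\|\bx\|_1/(\gamma n)$, so their $p$-th powers
sum to at most $(\gamma n)^{1-p}\|\bx\|_1^p$.
\end{IEEEproof}

We also use the classical fact that the point--line incidence matrix of
the affine plane over $\ff_{2^s}$ has rank $3^s$ over
$\ff_2$~\cite{AK}.

\begin{theorem}\label{thm:planes}
For $0<R<1$ and $\epsilon>0$ there are $\delta>0$ and integers $w_c,q$
with the following property. For every multiple $n$ of $q^2$, there is
a matrix $\cH$ with $n$ columns, column weight $w_c$, row weight $q$,
and
\[
 m\le(1+\epsilon)n,\qquad k\ge Rn,\qquad\wmin(\cH)\ge\delta n\;.
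\]
\end{theorem}

\begin{IEEEproof}
Choose $b\ge2$ with $1/(b-1)\le\epsilon/2$. Then choose $q=2^s$ with
$b/q\le\epsilon/2$ and $b(3/4)^s\le1-R$, and put
$c=\lceil q/(b-1)\rceil$. Take the partitions of
Lemma~\ref{lem:expander} for $N=q^2$, $p=2$, and $\theta=c/(q-1)$.
Identify each block with the affine plane over $\ff_q$, and use as rows
the lines of $c$ parallel classes in each block.

The column weight is $bc$, and the number of rows is
$bcn/q\le(1+\epsilon)n$. The rank is at most $b\,3^sn/q^2\le(1-R)n$.

Let $\bx\in\cK(\cH)$. In a block containing $\ell$, sum~\eqref{eq:cone}
over the $c$ chosen lines through $\ell$. This bounds $cx_\ell$ by a
sum of $c(q-1)$ distinct other entries of the block. The
Cauchy--Schwarz inequality gives~\eqref{eq:local},
and~\eqref{eq:lp} gives $\wmin(\cH)\ge n/C^2$.
\end{IEEEproof}

To reach all large lengths, start from a slightly higher rate and
append fewer than $q^2$ coordinates, each forced to zero by a row of
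weight one. This proves part~3 of Theorem~\ref{thm:main}.

For part~2 of Theorem~\ref{thm:rho}, start again from a rate above $R$.
Form the direct sum with the repetition code of length
$D=\lfloor\delta n\rfloor$, described by $D-1$ rows of weight two,
after decreasing $\delta$ so that the rate remains at least $R$. As
in~\cite[Sec.~V]{ZSF}, a pseudocodeword $\bx=(\bx',\bx'')$ satisfies
\[
 \|\bx\|_1^2\ge\|\bx'\|_1^2+\|\bx''\|_1^2\ge D\|\bx\|_2^2\;.
\]
Hence the minimum pseudoweight and the minimum distance both equal $D$.
The length is $n+D$, and there are at most $(1+\epsilon)(n+D)$ rows.

\section{Matrices Attaining the Order $n/\log n$}\label{sec:tight}

The next theorem, with $\alpha=\min\{\beta,1-R\}$, supplies the
remaining lower bounds in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:tight}
For $0<\alpha<1$ there is $c>0$ such that, for all large $n$, some
matrix with $n$ columns and at most $\alpha n$ rows has
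$\wmin(\cH)\ge cn/\ln n$.
\end{theorem}

The matrix consists of a sparse part and logarithmically many random
parts with geometrically increasing column weights. In this section,
implied constants may depend on $\alpha$.

Put $p=15/8$, and choose $N$ so large that
$b=\lceil N^{7/8}\rceil+1$ satisfies $b/N\le\alpha/4$. By H\"older's
inequality, a single check of weight $N$ implies~\eqref{eq:local} with
$\theta=(N-1)^{-7/8}>1/(b-1)$. Use the blocks of
Lemma~\ref{lem:expander} as rows, and force the fewer than $N$ leftover
coordinates to zero. This gives a matrix $\cH_0$ with at most
$\alpha n/2$ rows whose pseudocodewords satisfy~\eqref{eq:lp}.

Let $M$ be the largest power of two not exceeding
$\alpha n/(2\log_2n)$. Let $\cT$ be the set of powers of two in
$[\ln^7n,\sqrt M]$. For $t\in\cT$, let $\cH_t$ have $M$ rows, divided
into $t$ groups of size $M/t$. Each column has a single one in each
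group, and all these positions are uniform and independent. Stack
$\cH_0$ and all the $\cH_t$ to form $\cH$, which has at most $\alpha n$
rows.

A \emph{profile} is a vector $\by\in(\{0\}\cup\cT)^n$ with
$\|\by\|_2^2\le M$. Given a profile, put $S_t=\{i:y_i=t\}$. Let
$c_t(i)$ be the number of rows of $\cH_t$ that contain $i$ and meet
$S_t\setminus\{i\}$. Put $c(i)=\sum_tc_t(i)$ and
$\Gamma=6\ln n\log_2n$.

\begin{lemma}\label{lem:profiles}
With probability tending to one, all profiles satisfy
\begin{align}
 \sum_i(c_t(i)-6\ln n)_+&\le6|S_t|\ln n\quad(t\in\cT),\label{eq:tail}\\
 \sum_i\min\{c(i),\Gamma\}^3&\le7n\;.\label{eq:third}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $t$ and disjoint sets $S,U$ with $|S|t^2\le M$, and put
$a=|S|+|U|$. Reveal the columns of $\cH_t$ in $S$ and then those in
$U$. Let $X$ count the ones that fall in a row containing an earlier
column of $S$. Each of the $ta$ ones does so with conditional
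probability at most $|S|t/M\le1/t$. Hence $\EE\,e^X\le e^{2a}$, and
$\Pr(X>3a\ln n)\le(e^2/n^3)^a$. There are at most $(2n)^a$ pairs
$(S,U)$ for each $a$. So with probability tending to one,
$X\le3a\ln n$ for all $t$, $S$, and $U$.

Given a profile, take $S=S_t$ and $U=\{i\notin S:c_t(i)>6\ln n\}$. A
row containing $g\ge2$ members of $S$ contributes $g$ to
$\sum_{i\in S}c_t(i)$, and these members contribute $g-1$ to $X$.
Therefore $\sum_{i\in S\cup U}c_t(i)\le2X\le6a\ln n$. Subtracting
$6|U|\ln n$ proves~\eqref{eq:tail}.

Next, fix a profile. Its support has size at most $n/\ln^{14}n$, and so
contributes at most $n$ to~\eqref{eq:third} for large $n$. Condition on
the columns in the support. The variables $c(i)$ for the remaining
columns are then independent. Each is a sum of independent indicators,
with mean at most $\sum_t|S_t|t^2/M\le1$. Its factorial moments are
thus at most one, and $\EE\,c(i)^3\le5$. By Hoeffding's inequality,
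\eqref{eq:third} fails with probability at most
\[
 \exp(-2n/\Gamma^6)=\exp\bigl(-\Omega(n/\ln^{12}n)\bigr)\;.
\]
There are at most $(n^2)^{n/\ln^{14}n}=\exp(2n/\ln^{13}n)$ profiles, so
a union bound completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tight}]
Fix $\cH$ as in Lemma~\ref{lem:profiles}. Scale a nonzero
pseudocodeword $\bx$ so that $\|\bx\|_2^2=M$, and put
$\mu=\|\bx\|_1/n$. Let $y_i$ be the largest element of $\{0\}\cup\cT$
not exceeding $x_i$. Then $\by$ is a profile. We have $x_i\le2y_i$ if
$y_i\ne0$, and $x_i<2\ln^7n$ otherwise. Hence
\begin{equation}\label{eq:M}
 M\le(2\ln^7n)^{1/8}\|\bx\|_p^p+2\sum_iy_ix_i\;.
\end{equation}
By~\eqref{eq:lp}, the first term is $O(n\mu(\mu\ln n)^{7/8})$.

A column $\ell\in S_t$ lies in $t-c_t(\ell)$ rows of $\cH_t$ that
contain no other member of $S_t$. Summing~\eqref{eq:cone} over all
these rows gives
\[
 \sum_{\ell\in S_t}(t-c_t(\ell))x_\ell\le\sum_{i\notin S_t}c_t(i)x_i\;.
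\]
Summing over $t$, we obtain $\sum_iy_ix_i\le\sum_ic(i)x_i$. Now
\[
 c(i)\le\min\{c(i),\Gamma\}+\sum_t(c_t(i)-6\ln n)_+\;.
\]
By H\"older's inequality, \eqref{eq:third}, and~\eqref{eq:lp} with
$p\ge3/2$, the first summand contributes at most
$(7n)^{1/3}\|\bx\|_{3/2}=O(n\mu)$. Since $c_t(i)\le t$,
\eqref{eq:tail} gives
\[
 \sum_i(c_t(i)-6\ln n)_+^2\le6t|S_t|\ln n\le6M/\ln^6n\;.
\]
By the Cauchy--Schwarz inequality, the remaining summands contribute at
most $|\cT|\sqrt6\,M/\ln^3n=o(M)$. Thus~\eqref{eq:M} yields
\[
 M=O\bigl(n\mu\,(1+(\mu\ln n)^{7/8})\bigr)\;.
\]
If $\mu\ln n\le1$, this says $n\mu=\Omega(M)$. Otherwise
$n\mu>n/\ln n\ge M$. In both cases the pseudoweight $(n\mu)^2/M$ is
$\Omega(M)=\Omega(n/\ln n)$.
\end{IEEEproof}

\section{The Error Probability of LP Decoding}

Consider antipodal signalling over the AWGNC with noise variance
$\sigma^2$. Let $P(n,R,\beta)$ be the least block error probability of
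the LP decoder over the matrices in the definition of $W(n,R,\beta)$.

\begin{corollary}
Fix $0<R<1$ and $\beta>0$. There is $\sigma_0>0$ such that for every
fixed $0<\sigma\le\sigma_0$,
\[
 -\ln P(n,R,\beta)=
 \begin{cases}
 \Theta(n/\log n)&\text{if }\beta<1,\\
 o(n)&\text{if }\beta=1,\\
 \Theta(n)&\text{if }\beta>1.
 \end{cases}
\]
The upper bounds on $-\ln P$ hold for every fixed $\sigma>0$.
\end{corollary}

\begin{IEEEproof}
Let $\bg$ be a standard Gaussian vector in $\rr^n$, and put
\[
 \Phi(\bg)=\max\{\langle\bg,\bx\rangle:\ \bx\in\cK(\cH),\ \|\bx\|_1=1\}.
\]
We may assume that the zero codeword is sent and that $\one-\sigma\bg$
is received. The decoder succeeds if $\Phi(\bg)<1/\sigma$ and fails if
$\Phi(\bg)>1/\sigma$~\cite{FWK,VK}.

Write $w=\wmin(\cH)$. A pseudocodeword of pseudoweight $w$ shows that
the failure probability is at least $\Pr(g_1>\sqrt w/\sigma)$. The
upper bounds therefore follow from Theorem~\ref{thm:main}.

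For the matrices of Theorems~\ref{thm:planes} and~\ref{thm:tight},
\eqref{eq:lp} and H\"older's inequality bound $\EE\,\Phi$ by a constant
$C'$. Moreover, $\Phi$ is $w^{-1/2}$-Lipschitz. Gaussian
concentration~\cite{BLM} gives
$\Pr(\Phi\ge\EE\,\Phi+t)\le e^{-wt^2/2}$ for $t>0$. Hence, for
$\sigma\le1/(2C')$, the failure probability is at most
$e^{-w/(8\sigma^2)}$.
\end{IEEEproof}

We have not determined whether the factor $\log\log n$ is necessary at
$\beta=1$. The best relative pseudoweight attainable with
$(1+\epsilon)n$ rows also remains open; at fixed rate,
Theorems~\ref{thm:strict} and~\ref{thm:planes} show that it is positive
and tends to zero with $\epsilon$.

\end{document}
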